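# Fundamental Limits of Contextual Mapping in Prompt Tuning Transformers: Precision, Width and Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2025) prove that prompt tuning is universal with a single attention head. Their construction places tokens on a grid of mesh $1/n$, and the head gives each token an ID that determines its context. We ask how many bits these IDs need, and whether a soft prompt, a higher rank or a wider feed-forward layer before the head lowers that number. For $N$ sequences, fixed token dimension $d$ and $r$ feed-forward neurons, we determine the worst-case answer up to a constant factor. It is

$$\Big(\frac{n\log N}{r+1}\Big)^{\frac d{d+1}}+\log N\quad\text{on a cube,}\qquad \sqrt{\frac{L\log n\log N}{r}}+\log N\quad\text{for position-encoded sequences of length }L.$$

The lower bounds allow prompts of any length and arbitrarily large keys and queries. The upper bounds use rank one and no prompt. Thus, among these three resources, only width changes the order of the precision.

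## 1 Introduction

The universality and memorization theorems of Hu et al. (2025) use a feed-forward network (FFN) layer, one attention head and a token-wise readout. The head must be a *contextual mapping*: equal tokens in different sequences must receive different outputs. The distance between these outputs limits the tolerable numerical error and dictates how steep the readout must be. Their Lemma 2.2 guarantees a distance that is exponentially small in $|\mathcal V|^4$, where $\mathcal V$ is the vocabulary. We study the best distance this architecture can achieve.

**Definition 1.1 (Prompted Encoder).** Let $g(z)=z+W^{(2)}\mathrm{ReLU}(W^{(1)}z+b^{(1)})+b^{(2)}$ be an FFN layer on $\mathbb R^d$ with $r\ge0$ neurons. Write $A=W_K^\top W_Q$ and $U=W_OW_V$ for the weights of one head. Given a soft prompt $P$, the *context ID* of a token $z$ of the input $Z$ is

$$\mathrm{ID}(z,Z)=g(z)+\frac{\sum_y e^{g(y)^\top Ag(z)}\,Ug(y)}{\sum_y e^{g(y)^\top Ag(z)}},$$

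where $y$ ranges over the columns of $[P,Z]$. To fix the scale, we require $\|g(y)\|,\|Ug(y)\|\le\gamma:=2\sqrt d$ for all vocabulary and prompt tokens $y$. Nothing else is constrained.

**Definition 1.2 (Gap and Precision).** A *dataset* is a set of sequences of a common length, each without repeated tokens. The *gap* is the least distance between $\mathrm{ID}(z,Z)$ and $\mathrm{ID}(z',Z')$ over the dataset, subject to $z\ne z'$ or to $Z,Z'$ having different token sets. The *precision* is

$$\mathrm{Prec}(N,r)=\max_{\text{datasets of size}\le N}\ \ \inf_{g,A,U,P}\ \log\frac1{\text{gap}}.$$

The gap is the parameter $\delta$ of a contextual mapping (Hu et al., 2025, Definition 2.6). We consider two quantized input spaces.

- **The cube.** Tokens lie in $\mathcal V=\{1,1+\frac1n,\dots,2\}^d$, and the common length is arbitrary.
- **The positional grid.** Sequences have length $L$. Token $k\in\{0,\dots,L-1\}$ lies in $k\mathbf 1+\{0,\frac1n,\dots,1-\frac1n\}^d$, so $|\mathcal V|=Ln^d$. This is the grid $\bar{\mathcal G}_{1/n,L}$ in the universality proof of Hu et al.

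**Question 1.** What precision does a prompted encoder need on quantized inputs?

**Question 2.** Which of prompt length, attention rank and FFN width reduces it?

**Contributions.**

- **Precision.** We answer Question 1 on both spaces, with no logarithmic loss (Theorems 2.1 and 2.2).
- **Width.** The same theorems answer Question 2. They also locate the width at which the gap becomes inverse polynomial (Corollary 2.3).
- **Memorization.** We find two fixed sequences that every attention layer nearly confuses, under every prompt (Theorem 2.4).

**Organization.** Section 2 states the results and Section 3 discusses them. Appendix A covers related work. Appendices B–E contain the proofs.

**Notations.** The constants $c,C>0$, and those in $O,\Omega,\Theta$, depend only on $d$. We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis, and $\|f\|_Q=\sup_Q|f|$.

## 2 Precision Limits of Prompted Attention

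**Overview of Results.** A packing argument gives $\mathrm{Prec}=\Omega(\log N)$. Both theorems add a weighted geometric mean of $\log N$ and the entropy of the inputs that fit inside one linear piece of the FFN. The weights depend on the dimension of the region that the hard inputs occupy.

**Comparing with Prior Works.** Hu et al. (2025) extend the construction of Kajitsuka and Sato (2024) to every rank.

- **On the cube,** their bound is $O(n^{4d+1}\log L)$. Without any FFN, we obtain $\Theta((n\log n)^{d/(d+1)})$ for polynomially many sequences and $\Theta(n^d)$ for all sequences.
- **On the full positional grid,** their bound is $O(L^6n^{4d+1}\log L)$. We obtain $\Theta(L\log n)$ with $d+2$ neurons.

**Technical Overview.**

- **(P1) Guards.** On a region where the FFN is affine, the logits are linear in the token. We put shared tokens at the corners of the region. They hide its interior when the logits have a large slope.
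- **(P2) Near-collisions.** We divide the remaining slopes into cells. For each cell, the pigeonhole principle supplies two inputs that the head nearly confuses.
- **(P3) Random slopes.** Conversely, we prove small-ball estimates for signed exponential sums. They show that a suitably distributed random slope matches (P1) and (P2).

### 2.1 Width–Precision Tradeoff on the Cube

**Theorem 2.1 (Precision on the Cube).** Let $0\le r\le n$ and $|\mathcal V|^2\le N\le2^{|\mathcal V|}$, with $N$ large in terms of $d$. Assume $d\ge2$ or $r=0$. Then

$$\mathrm{Prec}(N,r)=\Theta\Big(\Big(\frac{n\log N}{r+1}\Big)^{\frac d{d+1}}+\log N\Big).$$

*Proof Sketch.* The FFN is affine on some subcube with about $n/(r+1)$ grid points per side, where (P1) and (P2) apply. For the upper bound, the FFN overlays subcubes of that size with random weights. Appendices C and D give the details. ∎

### 2.2 Positional Encoding Changes the Exponent to 1/2

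**Theorem 2.2 (Precision on the Positional Grid).** Let $d,n\ge2$, $d+2\le r\le L$ and $|\mathcal V|^2\le N\le n^{dL}$, with $N$ large in terms of $d$. Then

$$\mathrm{Prec}(N,r)=\Theta\Big(\sqrt{\frac{L\log n\log N}{r}}+\log N\Big).$$

*Proof Sketch.* The hard inputs lie on the diagonal, which is one-dimensional. For the upper bound, we project to a line on which a sequence has one token per unit interval. Appendices C and E give the details. ∎

**Remark 2.1 (Prompts and Rank).** Both upper bounds use an empty prompt and random rank-one matrices $A,U$. The weights are drawn without seeing the dataset and succeed with probability at least $1-1/N$. A small perturbation gives any prescribed positive rank. The lower bounds let both the weights and the prompt depend on the dataset.

Comparing the two terms in each theorem gives the following threshold.

**Corollary 2.3 (Width for an Inverse-Polynomial Gap).** In the ranges above, $\mathrm{Prec}=O(\log N)$ holds exactly when $r+1=\Omega(n/(\log N)^{1/d})$ on the cube, and exactly when $r=\Omega(L\log n/\log N)$ on the positional grid.

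### 2.3 Two Sequences That No Prompt Separates Well

**Theorem 2.4 (A Hard Pair for Memorization).** Put $R_0=n^{d/(d+1)}$ on the cube, with $n$ large. Put $R_0=\sqrt{L\log n}$ on the positional grid, with $L$ large and $n\ge2$. There are sequences $Z,Z'$ with different token sets and the same last token that have the following property.

Take any $h$-head self-attention layer and any prompt $P$. Suppose that every head's value vectors $W_OW_Vy$ on $[P,Z]$ and $[P,Z']$ have norm at most $\Gamma$. Then the two outputs at the last position differ by at most $2h\Gamma e^{-cR_0}$.

*Proof.* See Appendix C. ∎

Give this pair last-token labels at distance one. A token-wise readout that fits them to error $1/3$ must then have Lipschitz constant at least $e^{cR_0}/(6h\Gamma)$.

## 3 Discussion and Concluding Remarks

**Implications for Design.** A prompt adds the same terms to the attention sums of two inputs at a shared token, so it cannot undo a cancellation between them. A wider FFN helps because it shrinks the regions in which such cancellations can be arranged.

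**Implications for Efficient Inference.** The almost-linear algorithm of Hu et al. (2025, Theorem 3.2) guarantees additive error $1/\mathrm{poly}(L_p+L)$, where $L_p$ is the prompt length. Consider the positional grid with fixed $n$ and with $N,L_p$ polynomial in $L$. By Corollary 2.3, this guarantee can keep worst-case IDs apart only if $r=\Omega(L/\log L)$.

## Appendix A. Related Works and Limitations

**Contextual Mapping and Precision.** Contextual mappings are due to Yun et al. (2020). Kajitsuka and Sato (2025) hash tokens with a deep, data-dependent FFN and then average them. Davidson and Dym (2025) use matching moments to show that smooth sum pooling separates multisets poorly. They also exploit the affine pieces of ReLU networks, and our lower bound uses both ideas. Chakrabarti, Pitassi and Alman (2026) prove precision thresholds for computing Equality in finite-precision transformers. Our encoder computes exactly, and we measure distances between its outputs.

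**Limits of Prompt Tuning.** Wang et al. (2023) and Meyer et al. (2025) show that shared tokens obstruct memorization by a given one-layer transformer. The pair in Theorem 2.4 is chosen before the transformer.

**Littlewood-Type Problems.** Bounds of order $e^{-c\sqrt n}$ for univariate polynomials with coefficients in $\{0,\pm1\}$ are due to Borwein, Erdélyi and Kós (1999). We borrow their pigeonhole method, and the harmonic-measure method of Borwein and Erdélyi (1997). Multivariate bounds on short arcs, with logarithmic losses, appear in Krishnamurthy et al. (2021) and Zhong and Zhang (2024). The exponent $d/(d+1)$ also arises in hypermatrix reconstruction (Kós, Ligeti and Sziklai, 2009; Zhang and Zhong, 2024). We need one real point that works for many sums at once, with the sharp dependence on their number. Lemmas D.1 and E.1 provide it.

**Limitations.** The results are worst-case, for fixed $d$ and bounded value vectors. We do not treat several FFN layers before the head or several attention layers. We also do not determine the dependence on the number of heads for general $N$.

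## Appendix B. Background: Small Values of Analytic Functions

Throughout, $\eta=e^{-\lambda}$, where $\lambda$ is large in terms of $d$. We use two classical inequalities for a real polynomial $p$ of degree at most $k\ge1$.

- **Bernstein.** In one variable, $|p|\le3^k\|p\|_{[-1,1]}$ on the complex unit disc. The same bound therefore holds for each coefficient.
- **Remez** (Brudnyi and Ganzburg, 1973). If $\omega$ is uniform on a convex body $Q\subset\mathbb R^j$, then $\Pr[|p(\omega)|<(\eta/4j)^k\|p\|_Q]\le\eta$.

The next lemma is a simple form of the analytic Remez inequalities of Brudnyi (1999) and Nazarov, Sodin and Volberg (2003).

**Lemma B.1 (Small-Ball Estimate).** Let $\Omega$ be a closed polydisc centered at $0$, of dimension at most $d$. Let $\omega$ be uniform on its set $Q$ of real points. Let $f=\sum_kf_k$ be entire, where $f_k$ is a real homogeneous polynomial of degree $k$.

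(a) If $\|f\|_\Omega\le1$ and $\max_{k\le K}\|f_k\|_Q\ge\eta^K$ for an integer $K\ge1$, then $\Pr[|f(\eta^6\omega)|<\eta^{12K}]\le\eta$.

(b) If $\|f\|_\Omega\le e^\Lambda$ and $\|f\|_{\Omega/2}\ge e^{-\Lambda}$ with $\Lambda\ge1$, then $\Pr[|f(\eta^6\omega)|<e^{-C\Lambda\lambda}]\le\eta$.

*Proof.* (a) Cauchy's estimate gives $\|f_k\|_\Omega\le1$. Put $p=\sum_{k\le2K}\eta^{6k}f_k$. Bernstein's inequality on lines through $0$ gives $\|p\|_Q\ge9^{-K}\eta^{7K}$. By Remez, $|p(\omega)|\ge\eta^{11K}$ with probability at least $1-\eta$. The omitted terms total at most $\eta^{12K}$.

(b) Divide $f$ by $e^\Lambda$ and put $K=\lceil4\Lambda\rceil$. Then

$$2^{1-K}\le e^{-2\Lambda}\le\sum_k2^{-k}\|f_k\|_\Omega\le2\max_{k\le K}\|f_k\|_\Omega+2^{-K}.$$

Bernstein's inequality in each variable gives $\|f_k\|_\Omega\le3^{dk}\|f_k\|_Q$. Hence $\max_{k\le K}\|f_k\|_Q\ge(4\cdot3^d)^{-K}\ge\eta^K$, and (a) applies. ∎

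**Lemma B.2 (Moving Toward the Origin).** Let $f$ be entire on $\mathbb C$, let $|\zeta_0+100|\le50$, and let $\Lambda\ge1$. Suppose $f(\zeta_0)\ne0$ and

$$|f(\zeta)|\le e^\Lambda(1+1/|\mathrm{Re}\,\zeta|)^3|f(\zeta_0)|\qquad(\mathrm{Re}\,\zeta<0).$$

For every $0<t\le2$, some $\zeta$ with $|\zeta+t|\le t/4$ satisfies $|f(\zeta)|\ge e^{-C\Lambda/t}|f(\zeta_0)|$.

*Proof.* Normalize $|f(\zeta_0)|=1$ and consider the circle $\zeta=-100-t+100e^{i\varphi}$. Its Poisson kernel at $\zeta_0$ lies between $1/4$ and $4$. On the circle $|\mathrm{Re}\,\zeta|\ge100(1-\cos\varphi)$, so the Poisson integral of $\log^+|f|$ is at most $C\Lambda$.

By subharmonicity, the Poisson integral of $\log|f|$ is nonnegative. The arc $|\varphi|\le t/400$ has harmonic measure at least $ct$. So $\log|f|\ge-C\Lambda/t$ somewhere on that arc. ∎

**Lemma B.3 (Integer Frequencies).** Let $f(\zeta)=\sum_{k\ge0}a_ke^{k\zeta}$ be a finite sum with complex coefficients. Suppose $a_0\ne0$ and $|a_k|\le e^\Lambda(k+1)^2|a_0|$, with $\Lambda\ge1$. Let $0<t\le2$.

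(a) Some $\zeta$ with $|\zeta+t|\le t/4$ has $|f(\zeta)|\ge e^{-C\Lambda/t}|a_0|$.

(b) Some $\zeta\in i[-2t,2t]$ has $|f(\zeta)|\ge e^{-C\Lambda/t}|a_0|^2/\sum_k|a_k|$.

*Proof.* The mean of $f$ on $-100+i[-\pi,\pi]$ is $a_0$, so $|f(\zeta_0)|\ge|a_0|$ somewhere on that segment. Also $\sum_k(k+1)^2e^{-kx}\le2(1+1/x)^3$ for $x>0$. Lemma B.2 gives (a).

Seen from the point in (a), the segment $I=i[-2t,2t]$ subtends an angle of at least $\pi/2$. Its harmonic measure in the left half-plane is thus at least $1/2$. The two-constants theorem gives $|f(\zeta)|^2\le\|f\|_I\sum_k|a_k|$ at that point, which proves (b). ∎

## Appendix C. Proofs of the Lower Bounds

Let $1\le d'\le d$. For finite $X,X'\subset[-\frac12,\frac12]^{d'}$, put $\sigma=\mathbf 1_X-\mathbf 1_{X'}$ and

$$F(\theta)=\sum_x\sigma_xe^{\langle\theta,x\rangle},\qquad\Delta(\theta)=e^{-\|\theta\|_1}\big(|F(\theta)|+\|\nabla F(\theta)\|_1\big).$$

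**Lemma C.1 (Near-Collisions).** Let $\mathcal X$ be a family of at least $e^E$ subsets of $[-\frac12,\frac12]^{d'}$, each of size at most $J$. For an integer $p\ge1$ put

$$\mu=\log(ep),\qquad R=c_0(E\mu^{d'})^{1/(d'+1)},$$

where $c_0>0$ is small in terms of $d$. Suppose $R\ge\mu$ and $R\ge4\log(4(d'+1)J)$. Then there are at most $p^{d'}$ pairs $X\ne X'$ in $\mathcal X$ such that, for every $\theta\in\mathbb R^{d'}$, one pair has $\Delta(\theta)\le e^{-R/4}$.

*Proof.* If $\|\theta\|_\infty\ge R$, every pair has $\Delta(\theta)\le2(d'+1)Je^{-R/2}\le e^{-R/4}$.

Divide $[-R,R]^{d'}$ into $p^{d'}$ equal cubes and fix one, with center $\theta_0$. Put $k=\lceil8d'R/\mu\rceil$. For each $X\in\mathcal X$, consider the moments

$$\sum_{x\in X}x^\kappa e^{\langle\theta_0,x\rangle},\qquad|\kappa|\le k.$$

Each has absolute value at most $e^{2d'R}$. Round them down to multiples of $e^{-2d'R}$. The number of possible outcomes is at most

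$$(3e^{4d'R})^{(k+1)^{d'}}\le\exp(CR^{d'+1}/\mu^{d'})=\exp(Cc_0^{d'+1}E)<e^E.$$

So some $X\ne X'$ have all these moments within $e^{-2d'R}$ of each other. Assign this pair to the cube.

Write a point of the cube as $\theta=\theta_0+\omega$, where $\|\omega\|_1\le d'R/p$. In $F$ and in each $\partial_jF$, expand $e^{\langle\omega,x\rangle}$ to degree $k-1$. The polynomial part contributes at most $e^{\|\omega\|_1}e^{-2d'R}\le e^{-d'R}$. The remainder contributes at most

$$2Je^{d'R}\Big(\frac{ed'R}{pk}\Big)^k\le2Je^{d'R}(\mu e^{-\mu})^k\le2Je^{d'R}e^{-\mu k/2}\le2Je^{-3d'R}.$$

Hence $\Delta(\theta)\le3(d'+1)Je^{-R}\le e^{-R/4}$. ∎

A *window* is an affine copy of $[-1,1]^{d'}$ in token space whose corners are tokens. We call these corners *guards*.

**Lemma C.2 (Prompts Preserve Near-Collisions).** Suppose $g$ is affine on a window. Let two inputs consist of $X$ and $X'$, respectively, in window coordinates, together with common tokens that include the guards. For every prompt and every common token $z$, the two IDs of $z$ differ by at most $2\gamma\Delta(\theta)$. Here $\theta$ depends only on $g$, $A$, the window and $z$.

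*Proof.* After subtracting a constant from all logits of the query $z$, they equal $\langle\theta,x\rangle$ on the window. The value vector there is $v(x)=v_0+\sum_jx_jv_j$. Its bound at the guards gives $\|v_j\|\le\gamma$ for $0\le j\le d'$.

Let $o,o'$ be the two attention averages, and let $\mathcal Z$ be the softmax denominator of the first input. The common tokens and the prompt cancel in the identity

$$\mathcal Z\,(o-o')=\sum_x\sigma_xe^{\langle\theta,x\rangle}\big(v(x)-o'\big).$$

One guard has weight $e^{\|\theta\|_1}$, so $\mathcal Z\ge e^{\|\theta\|_1}$. Finally, $\|o'\|\le\gamma$. ∎

### C.1 Lower Bounds in Theorems 2.1 and 2.2

**Packing.** Both spaces contain at least $\sqrt N$ sequences of equal length with distinct token sets. IDs lie in a ball of radius $2\gamma$, so a gap $\delta$ satisfies $\sqrt N\le(1+4\gamma/\delta)^d$. Hence $\mathrm{Prec}\ge c\log N$.

**Windows in the cube.** Put $q=dr+1$ and $n'=\lfloor n/q\rfloor$. If $n'<8$, the packing bound suffices. Otherwise take a $q\times\dots\times q$ array of adjacent subcubes, each with side $n'/n$.

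A hyperplane meets the interiors of at most $dq^{d-1}$ subcubes. To see this, reflect coordinates so that its normal is nonnegative. The subcubes form at most $dq^{d-1}$ chains in direction $\mathbf 1$, and it cuts at most one in each chain. Since $rdq^{d-1}<q^d$, every FFN with $r$ neurons is affine on one of these windows.

In each window choose $2J=\Theta(n'^d)$ grid points in $[-\frac12,\frac12]^d$, and let $\mathcal X$ consist of their $J$-subsets. Each input consists of a member of $\mathcal X$ and the guards. Thus

$$d'=d,\qquad E=\Theta\big((n/(r+1))^d\big).$$

**Windows in the positional grid.** Use only diagonal tokens $s\mathbf 1$. Put $L'=\lfloor L/(r+1)\rfloor$. If $L'<16$, the packing bound suffices. Otherwise take $r+1$ disjoint runs of $L'$ positions.

The run starting at $k$ gives the window from $k\mathbf 1$ to $(k+L'-1)\mathbf 1$. The FFN has at most $r$ breakpoints on the diagonal, so it is affine on one of these windows. At least $L'/4$ positions of a run have all their diagonal tokens in the middle half of its window. Let those positions vary freely, and put $j\mathbf 1$ at every other position $j$. Thus

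$$d'=1,\qquad E=\Theta\big(L\log n/(r+1)\big),\qquad J\le L.$$

**Conclusion.** In both cases there are at most $\sqrt N/2$ windows. Take $p=\lfloor N^{1/(2d')}\rfloor$, so that $\mu=\Theta(\log N)$. Then $R$ has the order of the first term in the relevant theorem.

Let $C_1$ be a large constant. If $R<C_1\log N$, the packing bound suffices. Otherwise Lemma C.1 applies. Collect its pairs from all windows into one dataset, which has at most $N$ sequences.

Given an encoder and a prompt, choose a window where $g$ is affine and query one of its guards. Lemmas C.1 and C.2 show that the gap is at most $2\gamma e^{-R/4}$. ∎

### C.2 Proof of Theorem 2.4

Use the construction above with $r=0$ and $p=1$, and place a guard last. Then $R=\Theta(R_0)$, and the hypotheses of Lemma C.1 hold for large $n$ or large $L$, respectively. Its single pair works for every $\theta$. Apply Lemma C.2 to each head, with the value bound $\Gamma$ in place of $\gamma$, and sum over the heads. ∎

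## Appendix D. Proof of the Upper Bound in Theorem 2.1

Order $\mathbb R^d$ lexicographically, comparing the last coordinate first. Minima of sets refer to this order.

### D.1 A Small-Ball Estimate on the Cube

**Lemma D.1 (A Good Random Slope).** Let $n\ge1$ and $\Lambda_*=\lambda+(n\lambda)^{d/(d+1)}$. There are an invertible linear map $\ell$, with entries bounded by $C\lambda$, and a random $\xi\in\mathbb R^d$ such that $|\langle\xi,\ell(x)\rangle|\le C\Lambda_*$ on $[0,n]^d$ and the following holds.

Let $D,T\subset\ell(\{0,\dots,n\}^d)$ be nonempty, let $\sigma:D\to\{\pm1\}$, and let $s\in[1,2]$. Define

$$F(\zeta)=\sum_{u\in D}\sigma_ue^{\langle\zeta,u\rangle},\qquad W_j(\zeta)=\sum_{u\in D,\,v\in T}\sigma_u(u_j-v_j)e^{\langle\zeta,u+v\rangle}.$$

(a) With probability at least $1-\eta$, $|F(s\xi)|\ge e^{-C\Lambda_*}$.

(b) If $\min D\ne\min T$, then with probability at least $1-\eta$, $\max_j|W_j(s\xi)|\ge e^{-C\Lambda_*}$.

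*Proof.* **Step 1: coordinates.** Put

$$b=\lceil\lambda^{1/d}\rceil\ge2,\qquad m=\max\{1,(n/b)^{1/(d+1)}\},\qquad M=2m^{d+1},\qquad B=(2M+1)^{2d}.$$

Then $\lambda m^d\le\Lambda_*$ and $\log B\le Cm$. Define

$$\ell_j(x)=b^{-j}\sum_{i\le j}b^{i-1}x_i\quad(j<d),\qquad\ell_d(x)=\sum_{i\le d}b^{i-1}x_i.$$

This map sends $[0,n]^d$ into $[0,M]^{d-1}\times[0,Mb^d]$. Every $y\in\ell(\mathbb Z^d)$ satisfies

$$y_d\in\mathbb Z,\qquad y_d=0\ \Longrightarrow\ y\in\mathbb Z^d.\tag{D.1}$$

The implication follows by reducing $\ell_d(x)=0$ modulo $b^j$. In particular, each level of $y_d$ contains at most $(M+1)^{d-1}$ points of the image of the grid.

**Step 2: normalization.** Call a finite real sum $H(\zeta)=\sum_ya_ye^{\langle\zeta,y\rangle}$ over $y\in\ell(\mathbb Z^d)$ *admissible* if:

1. $a_0=1$, all frequencies are lexicographically nonnegative, and they satisfy $|y_j|\le2M$ for $j<d$;
2. $|a_{ke_1}|\le(k+1)^2$ for all integers $k\ge0$;
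3. $\sum_{y_d=k}|a_y|\le B(k+1)^2$ for all integers $k\ge0$.

Let $u^0=\min D$ and $v^0=\min T$. The sum $\sigma_{u^0}e^{-\langle\zeta,u^0\rangle}F$ is admissible.

In case (b), (D.1) gives an index $j$ with $|u^0_j-v^0_j|\ge1$. We claim that

$$H=\sigma_{u^0}\,e^{-\langle\zeta,u^0+v^0\rangle}\,W_j\big/(u^0_j-v^0_j)$$

is admissible. Write $u'=u-u^0$ and $v'=v-v^0$. The term $(u,v)$ has frequency $u'+v'$ and a coefficient of modulus at most $1+|u'_j|+|v'_j|$. Both $u'$ and $v'$ are lexicographically nonnegative, which gives condition 1.

If $u'+v'=ke_1$, both are nonnegative integer multiples of $e_1$. There are at most $k+1$ such terms, each bounded by $k+1$. This gives condition 2. At most $(k+1)(M+1)^{2d-2}$ terms have $u'_d+v'_d=k$, and each is bounded by $(2M+1)(k+1)$. This gives condition 3.

**Step 3: one large value.** Let $H$ be admissible and put $t=s/m$. Let $H_j$ be the part of $H$ with $y_{j+1}=\dots=y_d=0$, so $H_0=1$ and $H_d=H$. We choose $\zeta_1,\dots,\zeta_d$ in turn so that

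$$\zeta_j\in i[-2t,2t]\ \ (j<d),\qquad|\zeta_d+t|\le t/4,\qquad|H_j(\zeta_1,\dots,\zeta_j)|\ge e^{-Cm^j}.$$

By (D.1) and condition 1, $H_j$ has nonnegative integer frequencies in $\zeta_j$. Its constant coefficient is $H_{j-1}$. The earlier variables are imaginary, so its $k$-th coefficient is bounded by $B(k+1)^2$. For $j<d$, the moduli of its coefficients sum to at most $B$.

For $j=1$, condition 2 lets us use Lemma B.3 with $\Lambda=1$. For $j\ge2$, we may use $\Lambda=\log B+Cm^{j-1}=O(m^{j-1})$. Part (b) of that lemma supplies $\zeta_j$ for $j<d$, and part (a) supplies $\zeta_d$.

**Step 4: most real values.** Let $\Omega$ have radii $(4,\dots,4,\frac12)$ and put $f(\omega)=H(t(\omega-e_d))$. Step 3 gives $\|f\|_{\Omega/2}\ge e^{-Cm^d}$. Conditions 1 and 3 give

$$\|f\|_\Omega\le e^{8(d-1)tM}B\sum_k(k+1)^2e^{-tk/2}\le e^{Cm^d}.$$

Set $\xi=(\eta^6\omega-e_d)/m$, with $\omega$ uniform on the real points of $\Omega$. Its law does not depend on $H$ or $s$. By Lemma B.1(b), $|H(s\xi)|\ge e^{-C\lambda m^d}$ with probability at least $1-\eta$.

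Finally, $|\langle\xi,\ell(x)\rangle|\le CMb^d/m\le C\lambda m^d$ on $[0,n]^d$. Undoing the normalizations of Step 2 proves (a) and (b). ∎

### D.2 From Keys and Values to an Encoder

From now on, $\lambda=C_2\log N$ with $C_2$ large. Every union bound below has $O(N^3)$ events of probability at most $\eta$, so it fails with probability at most $1/N$.

For $\phi,\psi:\mathcal V\to\mathbb R$ and a nonempty token set $S$, write

$$\mathcal Z_S=\sum_{u\in S}e^{\phi(u)},\qquad\bar\psi_S=\mathcal Z_S^{-1}\sum_{u\in S}\psi(u)e^{\phi(u)}.$$

With $D=S\triangle T$ and $\sigma=\mathbf 1_S-\mathbf 1_T$, we have

$$\mathcal Z_S\mathcal Z_T(\bar\psi_S-\bar\psi_T)=\sum_{u\in D,\,v\in T}\sigma_u\big(\psi(u)-\psi(v)\big)e^{\phi(u)+\phi(v)},\tag{D.2}$$

because the corresponding unsigned sum over $T\times T$ vanishes by antisymmetry.

**Lemma D.2 (Realization).** Let $d\ge2$ and $0<\epsilon\le1/8$. Suppose that on $\mathcal V$ the functions $\phi,\psi$ are affine combinations of $r$ ReLU units, among them $\mathrm{ReLU}(z_j)=z_j$ for $j\le d$. Suppose also that:

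1. $|\phi|,|\psi|\le1/\epsilon$;
2. distinct tokens differ by at least $\epsilon$ in $\phi$ or in $\psi$;
3. distinct token sets $S,T$ in the dataset satisfy $|\bar\psi_S-\bar\psi_T|\ge\epsilon$.

Then an encoder with $r$ neurons, rank one and no prompt has gap at least $\epsilon^7$.

*Proof.* The linear units can cancel the skip connection. So we may take

$$g=(1+\epsilon^6\phi)e_1+\epsilon\psi e_2,\qquad A=\epsilon^{-6}e_1e_1^\top,\qquad U=\tfrac14\epsilon^2e_2e_2^\top.$$

These obey the norm bounds. For a query $z$, the logits are $s\phi$ plus a constant, where $s=1+\epsilon^6\phi(z)$.

The derivative in $s$ of the softmax mean of $\psi$ is a covariance of $\phi$ and $\psi$, so it is bounded by $\epsilon^{-2}$. Since $|s-1|\le\epsilon^5$, the first two coordinates of the ID are

$$1+\epsilon^6\phi(z),\qquad\epsilon\psi(z)+\tfrac14\epsilon^3\tilde\psi,\qquad\text{where }|\tilde\psi-\bar\psi_S|\le\epsilon^3\text{ and }|\tilde\psi|\le1/\epsilon.$$

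Distinct tokens are separated by $\epsilon^7$ in the first coordinate or by $\epsilon^2/2$ in the second. Equal tokens in distinct sets are separated by $\frac14\epsilon^3(\epsilon-2\epsilon^3)\ge\epsilon^7$. ∎

### D.3 The Construction

Write tokens as $z=\mathbf 1+x/n$ with $x\in\{0,\dots,n\}^d$.

**Case $r<2d$.** Take $g$ to be the identity, and take $\ell,\xi$ from Lemma D.1. Define $\theta$ by $\langle\theta,x\rangle=n\langle\xi,\ell(x)\rangle$ and set $A=\theta e_1^\top$. A query $z$ then has logits $\phi(x)=s\langle\xi,\ell(x)\rangle$ up to a constant, where $s=z_1\in[1,2]$.

Identify tokens with their images $\ell(x)$. Given $S\ne T$, exchange them if needed so that $\min D\in S\setminus T$. Then $\min D\ne\min T$.

Apply (D.2) with $\psi=\ell_j$, together with Lemma D.1(b). Since $\mathcal Z_S,\mathcal Z_T\le e^{C\Lambda_*}$ and the entries of $\ell$ are at most $C\lambda$, the softmax means of the tokens of $S$ and $T$ differ by a vector $v$ with $\|v\|_\infty\ge e^{-C\Lambda_*}$. A union bound gives this for all pairs in the dataset and all $n+1$ values of $s$.

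Let $w$ be uniform on $[-1,1]^d$ and put $U=e_1w^\top/(8dn)$. Each such $v$ has $|\langle w,v\rangle|\ge\eta\|v\|_\infty$ with probability at least $1-\eta$. So equal tokens in distinct sets are separated by $e^{-C\Lambda_*}$. Value vectors have norm at most $1/(4n)$, so distinct tokens remain $1/(2n)$ apart.

**Case $r\ge2d$ and $d\ge2$.** Put $q=\lfloor r/2d\rfloor$ and $n'=\lceil(n+1)/q\rceil=O(n/r)$. Write $x=n'\beta+\bar x$, with block index $\beta\in\{0,\dots,q-1\}^d$ and $\bar x\in\{0,\dots,n'-1\}^d$. Take $\ell,\xi,\Lambda_*$ from Lemma D.1 with $n'$ in place of $n$. Define

$$\phi=\langle\xi,\ell(\bar x)\rangle+\sum_j\log w_{j,\beta_j},\qquad\psi=\langle\alpha,\ell(\bar x)\rangle+\langle\alpha',\beta\rangle.$$

All $w_{j,i},\alpha_j,\alpha'_j$ are independent and uniform on $[1,3]$.

Each of $\phi,\psi$ is a sum of univariate functions that are affine on the same $q$ runs of grid points. Interpolating between runs uses $2(q-1)$ breakpoints per coordinate. With the linear units, at most $2dq\le r$ neurons are needed.

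Fix nonempty $S\ne T$. Order tokens first by $\beta$ and then by $\ell(\bar x)$, and arrange that $\min D\in S\setminus T$. For fixed $\xi$, the right side of (D.2) is a homogeneous polynomial $W$ of degree $2d+1$ in $(w,\alpha,\alpha')$.

Let $\beta^0$ and $\beta^1$ be the least blocks meeting $D$ and $T$, respectively. Consider the monomial

$$\Pi=\prod_jw_{j,\beta^0_j}\,w_{j,\beta^1_j}.$$

A pair of blocks $(\beta,\beta')$ that contributes to $\Pi$ has $\beta+\beta'=\beta^0+\beta^1$. By minimality, it is $(\beta^0,\beta^1)$. Form $F$ and $W_j$ from the parts of $D$ and $T$ in these two blocks, in the coordinates $\ell(\bar x)$.

- If $\beta^0=\beta^1$, the coefficient of $\alpha_j\Pi$ is $W_j(\xi)$, and the two parts have different minima.
- If $\beta^0_j\ne\beta^1_j$ for some $j$, the coefficient of $\alpha'_j\Pi$ is $(\beta^0_j-\beta^1_j)F(\xi)$ times a sum of positive terms, each at least $e^{-C\Lambda_*}$.

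By Lemma D.1, some coefficient of $W$ has modulus at least $e^{-C\Lambda_*}$ with probability at least $1-\eta$.

This coefficient has top degree. It is therefore unchanged when we fix the variables absent from its monomial and translate the others. Bernstein's inequality in the at most $2d+1$ remaining variables gives $\sup|W|\ge e^{-C\Lambda_*}$ on the parameter box. That box has dimension $O(n)$. By Remez, $|W|\ge e^{-C\Lambda_*}$ except with further probability $\eta$.

As $|\phi|\le C\Lambda_*$, (D.2) yields $|\bar\psi_S-\bar\psi_T|\ge e^{-C\Lambda_*}$. Take a union bound over all pairs of distinct token sets in the dataset and all pairs of singletons. The singletons give condition 2 of Lemma D.2, and $|\psi|\le e^{C\lambda}$. That lemma now applies with $\epsilon=e^{-C\Lambda_*}$. ∎

## Appendix E. Proof of the Upper Bound in Theorem 2.2

Let $\nu\ge2$. Call a finite sum $H(\zeta)=\sum_i\pm e^{\zeta y_i}$ *sparse* if $0=y_0<y_1<\cdots$, with $y_1\ge1/\nu$ and $y_{i+4}\ge y_i+1$ whenever these frequencies exist.

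**Lemma E.1 (Sparse Sums).** Let $t>0$ and $\lambda\ge C\log\nu$. There is a random $\xi\in[-2t,0]$ such that every sparse $H$ satisfies

$$\Pr\Big[|H(\xi)|<\exp\big(-C\lambda(1+t^{-1}\log\nu)\big)\Big]\le\eta.$$

*Proof.* **Case $t\ge100$.** As in Turán's power sum method, we remove the first frequencies with a polynomial. Put $k=3+\lceil64t^{-1}\log\nu\rceil$ and

$$G(y)=\prod_{1\le i\le k}(1-y/y_i)=\sum_jG_jy^j,$$

omitting factors whose frequency does not exist. We have $y_i\ge1/\nu$ for $i\ge1$ and $y_i\ge i/8$ for $i\ge4$. So, for complex $y$,

$$|G(y)|\le\nu^3\prod_{i=1}^k(1+8|y|/i)\le\nu^32^{k+1}e^{8|y|}.$$

Cauchy's estimate on $|y|=j/8$ gives $j!\,|G_j|\le\nu^32^{k+1}22^j$. Now consider

$$\sum_jG_jH^{(j)}(-t)=\sum_i\pm G(y_i)e^{-ty_i}.$$

On the right, the term $i=0$ is $\pm1$ and the terms $1\le i\le k$ vanish. The rest total at most $\nu^3\sum_{i>k}e^{-ti/16}\le1/2$. Since $2^k\le16\nu$, it follows that

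$$\max_{j\le k}\ 50^j\,|H^{(j)}(-t)|/j!\ \ge\ \nu^{-C}.\tag{E.1}$$

The function $f(\omega)=H(-t+50\omega)/5$ is bounded by $1$ on the unit disc. By (E.1), Lemma B.1(a) applies with $K=k$. Take $\xi=-t+50\eta^6\omega$.

**Case $t\le1$.** Use (E.1) at $t=100$. By Cauchy's estimate, some $\zeta_0$ with $|\zeta_0+100|=50$ has $|H(\zeta_0)|\ge\nu^{-C}$. Also $|H(\zeta)|\le4(1+1/|\mathrm{Re}\,\zeta|)$ in the left half-plane.

Lemma B.2 gives a point within $t/4$ of $-t$ where $|H|\ge\nu^{-C/t}$. Apply Lemma B.1(b) to $H(t(\omega-1))$ on $|\omega|\le\frac12$, with $\Lambda=Ct^{-1}\log\nu$. Take $\xi=t(\eta^6\omega-1)$.

**Case $1<t<100$.** Use the random variable for $t=1$. ∎

**The Construction.** Put $\nu=n+n^2+\dots+n^d$ and $y(z)=\nu^{-1}\sum_jn^jz_j$. This linear function maps the tokens of position $k$ injectively into $[k,k+1)\cap\nu^{-1}\mathbb Z$.

Put $q=\lfloor(r-d)/2\rfloor$. Divide positions $1,\dots,L-1$ into at most $q$ runs, each of length at most $L'=\lceil L/q\rceil=O(L/r)$. For a token in run $\beta$, let $\bar y\in[0,L')$ be $y$ minus the first position of the run. Take $\xi$ from Lemma E.1 with

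$$t=\sqrt{\lambda\log\nu/L'},\qquad\text{and put}\qquad\Lambda_*=\lambda+\sqrt{L'\lambda\log\nu}.$$

Let the $w_\beta$ be independent and uniform on $[1,3]$. Define

$$(\phi,\psi)=\begin{cases}(\log(12\nu L),\ 1+y)&\text{at position }0,\\(\xi\bar y+\log w_\beta,\ 0)&\text{in run }\beta.\end{cases}$$

These functions of $y$ need at most $2q$ common breakpoints, so $2q+d\le r$ neurons suffice.

Let $S'\ne T'$ be token sets that avoid position $0$ and have at most one token per position. Then

$$\mathcal Z_{S'}-\mathcal Z_{T'}=\sum_\beta w_\beta F_\beta(\xi),$$

where $F_\beta$ is the signed exponential sum of their symmetric difference in run $\beta$. For a run where they differ, $F_\beta(\zeta)=e^{\zeta y^0}H(\zeta)$ with $0\le y^0<L'$ and $H$ sparse. Lemma E.1 gives $|F_\beta(\xi)|\ge e^{-C\Lambda_*}$ with probability at least $1-\eta$.

Condition on everything except this $w_\beta$. The sum has modulus at least $\eta|F_\beta(\xi)|$ with probability at least $1-\eta$. A union bound therefore gives

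$$|\mathcal Z_{S'}-\mathcal Z_{T'}|\ge e^{-C\Lambda_*}\tag{E.2}$$

for all pairs of distinct singletons outside position $0$ and all pairs of distinct tails of dataset sequences. Here a *tail* is a sequence without its first token.

It remains to check Lemma D.2. We have $|\phi|,|\psi|\le C\Lambda_*$. The function $\psi$ separates each token of position $0$ from every other token by at least $1/\nu$. Elsewhere $e^\phi\le3$, so (E.2) for singletons separates the values of $\phi$.

A sequence $S$ with first token $z_0$ and tail $S'$ has

$$\bar\psi_S=\frac{\psi(z_0)}{1+\mathcal Z_{S'}/(12\nu L)}\in\Big[\psi(z_0)-\frac1{2\nu},\ \psi(z_0)\Big].$$

If two sequences have different first tokens, their means differ by at least $1/(2\nu)$. If they have the same first token, (E.2) separates their means by $e^{-C\Lambda_*}$. Lemma D.2 applies with $\epsilon=e^{-C\Lambda_*}$, and $\Lambda_*$ has the order claimed in Theorem 2.2. ∎
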